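\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\eu}{\mathrm e}
\newcommand{\Ent}{\operatorname{Ent}}

\title{A Capacity Threshold for the Switching Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The switching potential of a DAG counts the permutations that the DAG realizes when every arc carries one envelope. It yields lower bounds on communication in the BSP model, and so does the count obtained when every arc carries $c$ envelopes. This paper asks how much the choice of the capacity $c$ matters. We construct DAGs of degree two with $N$ inputs that realize all $(2N)!$ permutations at capacity two, but only $2^{O(N(\log N\log\log N)^{2/3})}$ at capacity one. A jump of the same kind occurs between $c$ and $c+1$ for every $c=o(\log N)$: there are DAGs of polynomial size that realize all $((c+1)N)!$ permutations at capacity $c+1$ and only $((cN)!)^{o(1)}$ at capacity $c$. For DAGs of polynomial size this range is optimal. More precisely, among DAGs of depth $d$, the largest factor by which a capacity above $c$ can raise the suitably normalized logarithm of the potential is $d^{\Theta(1/c)}$, up to constant factors, and so it is bounded exactly when $c=\Omega(\log d)$.
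\end{abstract}

\section{Introduction}\label{sec:intro}

Parallel algorithms often spend more time moving data than operating on it, and lower bounds tell us when this cost cannot be avoided. Bilardi, Scquizzato, and Silvestri~\cite{BSS} derived such bounds, in the bulk-synchronous parallel (BSP) model~\cite{Valiant}, from a single parameter of the computation DAG. Suppose that every internal node of a DAG $G$ has as many outgoing as incoming arcs, and place one \emph{envelope} on each of the $N$ arcs that leave the inputs. The \emph{switching potential} $\gamma$ is the number of ways in which the envelopes can end up on the $N$ arcs that enter the outputs, if they travel along arc-disjoint paths. Let $\Delta$ be the maximum out-degree. If $G$ is evaluated without recomputation by $p\le N/\eu$ processors, each evaluating outputs of total in-degree at most $U$, then by~\cite[Theorem~1]{BSS} the BSP communication complexity satisfies\footnote{Logarithms are to the base two, and $[n]=\{1,\dots,n\}$.}
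\begin{equation}\label{eq:bss}
H\ \ge\ \frac{\log\bigl(\gamma/(U!)^{N/U}\bigr)}{\Delta p\log(N/p)}.
\end{equation}

Nothing in the computation requires that an arc carry just one envelope. Let $G^{(c)}$ be obtained by replacing every arc of $G$ with $c$ parallel arcs. We call $c$ the \emph{capacity}, write $\gamma_c$ for the switching potential of $G^{(c)}$, and let
\[
h_c=\frac{\log\gamma_c}{cN}
\]
be the number of bits per envelope. An algorithm that evaluates $G$ also evaluates $G^{(c)}$, with the same messages. Applying~\eqref{eq:bss} to $G^{(c)}$ therefore gives, for every $c\ge1$,
\begin{equation}\label{eq:cap}
H\ \ge\ \frac{N\,\bigl(h_c-\log(cU)\bigr)}{\Delta p\log(cN/p)}.
\end{equation}
Thus each DAG has a whole sequence of switching potentials, and a natural question arises. \emph{How much can be gained by letting several envelopes share an arc, and how many envelopes per arc are enough?} One might expect a constant capacity to change $h_c$ by a constant factor only, as it does for the FFT and for permutation networks. We show that this is false, and we determine the order of the capacity at which the gain stops.

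\subsection{Previous Work in Perspective}\label{sec:previous}

The technique of~\cite{BSS} descends from the counting argument of Aggarwal and Vitter~\cite{AV}. Its authors double the envelopes implicitly when they model a network of two-input switches by a DAG with two arcs per wire, and they remark that the potential may then exceed the number of permutations of the network~\cite[Section~6.2]{BSS}. We are not aware of any study of how large the excess can be, or of the dependence of the potential on the capacity.

The effect of capacity on \emph{prescribed} connections is well understood. Koch~\cite{Koch} showed that a butterfly of constant capacity $c$ delivers $\Theta(N/(\log N)^{1/c})$ of $N$ messages with random destinations. Cole, Maggs, and Sitaraman~\cite{CMS} found a similar dependence, on the $c$-th root of the path length, in wormhole routing. For arc-disjoint paths, a grid already separates congestion one from congestion two~\cite{GVY}. The closest result to ours is by Chuzhoy, Guruswami, Khanna, and Talwar~\cite{CGKT}. They give directed graphs on $n$ nodes in which fractional routing connects $n^{\Omega(1/c)}$ times more of the prescribed pairs than routing with congestion $c$ does. On the positive side, randomized rounding~\cite{RT} shows that logarithmic congestion suffices.

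These separations say that certain pairs cannot be connected at the same time. They do not say where the other paths may go. The switching potential has no prescribed pairs: an envelope that misses its intended output reaches another one, and this counts just as much. To prove that $\gamma_c$ is small, one has to confine \emph{all} routings, in a graph in which every arc is saturated and any two paths that meet can exchange their continuations.

We use several known ideas. The first stage of our construction follows~\cite{CGKT} in making a family of canonical paths collide at random. These paths are made unique by Behrend's convexity argument~\cite{Behrend}, in the alternating form used by Hesse~\cite{Hesse}. The last stage is inspired by lamplighter groups, where the entropy of a walk is governed by the number of sites it visits~\cite{KV}. For the positive results we use randomized rounding, the entropy of the positions of single items as a measure of progress (see~\cite{Floyd}, and~\cite{Morris,JJL} for random swaps), and correlated sampling~\cite{KT}.

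\subsection{Overview of Results}\label{sec:results}

Our main result says that one extra envelope per arc can take a DAG from a very small potential to the largest possible one. The \emph{depth} of a DAG is the number of arcs on its longest path.

\begin{restatable}{theorem}{separation}\label{thm:sep}
There is a constant $C$ with the following property. For all integers $c\ge1$, $g\ge2$, and $N$ such that $\log N\ge C c g^3\log^2 g$, there is a switching DAG with $N$ inputs, $N$ outputs, switching size $N$, internal nodes of degree two, and depth at most $C\log N+g^{Cc}$, for which
\[
\gamma_{c+1}=\bigl((c+1)N\bigr)!\qquad\text{and}\qquad h_c\le \frac{C\log N}{g}.
\]
\end{restatable}

Three choices of the parameters are worth noting.
\begin{enumerate}
\item[(a)] For $c=1$ and the largest admissible $g$, the depth is polylogarithmic, $\gamma_2=(2N)!$, and
\[
\log\gamma_1=O\bigl(N(\log N\log\log N)^{2/3}\bigr).
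\]
\item[(b)] For fixed $c$ and $g=\lfloor(\log N)^{1/(Cc)}\rfloor$, where we may assume $C\ge4$, the depth is $O(\log N)$ and $h_c=O((\log N)^{1-1/(Cc)})$. So a polynomial gap in $\log N$ occurs even among DAGs with $O(N\log N)$ nodes.
\item[(c)] For any $c=o(\log N)$ we can let $g$ tend to infinity. This gives DAGs with $O(N^2)$ nodes that realize all permutations at capacity $c+1$, while $\gamma_c=((cN)!)^{o(1)}$.
\end{enumerate}

The second result limits the effect of capacity in every DAG. The term $\log c'$ in its statement accounts for the order of the $c'$ envelopes on an output arc, which is also subtracted in~\eqref{eq:cap}.

\begin{restatable}{theorem}{rounding}\label{thm:round}
For every switching DAG of depth $d$ and all integers $c,c'\ge1$,
\[
h_{c'}-\log c'\ \le\ 2+15\,d^{1/c}\,h_c .
\]
\end{restatable}

Accordingly, we define the \emph{gain} of a DAG beyond capacity $c$ as
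\[
\rho_c=\sup_{c'\ge1}\frac{h_{c'}-\log c'}{1+h_c}.
\]
The two theorems show that the worst-case gain at depth $d$ is $d^{\Theta(1/c)}$, up to constant factors (Corollary~\ref{cor:threshold}). For DAGs of size polynomial in $N$, the gain is bounded exactly when $c=\Omega(\log N)$.

Theorem~\ref{thm:round} says nothing about $h_1$ once $d\ge\log N$. A different argument covers DAGs of degree two and logarithmic depth.

\begin{restatable}{theorem}{unitcap}\label{thm:unit}
For every switching DAG of depth $d$ whose internal nodes have degree at most two, and every integer $c'\ge1$,
\[
h_{c'}-\log c'\ =\ O\bigl((d\,(1+h_1))^{3/4}\bigr).
\]
\end{restatable}

Hence, among DAGs of degree two and depth $O(\log N)$ that realize all permutations at capacity two, the least value of $h_1$ lies between $\Omega((\log N)^{1/3})$ and $(\log N)^{1-\Omega(1)}$.

\subsection{Paper Organization}

Section~\ref{sec:model} fixes the definitions. The construction occupies the next three sections. Section~\ref{sec:scrambler} builds a network that realizes the identity at capacity $c+1$ but displaces most envelopes at capacity $c$. Section~\ref{sec:shuttle} turns it into a network in which envelopes can travel far at capacity $c+1$, but not at capacity $c$. Section~\ref{sec:separation} converts distance into switching potential and proves Theorem~\ref{thm:sep}. Section~\ref{sec:flow} proves Theorems~\ref{thm:round} and~\ref{thm:unit}. Section~\ref{sec:applications} gives applications, and Section~\ref{sec:conclusions} lists open questions.

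\section{Models of Computation}\label{sec:model}

\subsection{Switching DAGs with Capacities}

In a DAG without isolated nodes, the \emph{inputs} are the nodes of in-degree zero, the \emph{outputs} are the nodes of out-degree zero, and the other nodes are \emph{internal}. We allow parallel arcs. They can be removed by subdividing them with nodes that copy their operand, which requires no communication.

\begin{definition}[\cite{BSS}]
A \emph{switching DAG} is a DAG in which each internal node has equal in-degree and out-degree, called its \emph{degree}. Its \emph{switching size} $N$ is the number of \emph{input arcs} (arcs leaving inputs), and also the number of \emph{output arcs} (arcs entering outputs). A partition of the arcs into input--output paths \emph{realizes} the bijection, or permutation, that maps the first arc of each path to its last arc. The \emph{switching potential} is the number of permutations so realized.
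\end{definition}

Removing an input--output path leaves all internal nodes balanced. Therefore any set of arc-disjoint input--output paths extends to a partition.

A \emph{$c$-routing} of $G$ is a multiset of $cN$ input--output paths that covers every arc exactly $c$ times. A partition of $G^{(c)}$ projects to a $c$-routing. Conversely, a $c$-routing lifts to a partition of $G^{(c)}$: on each arc, assign the $c$ copies to the $c$ paths in any way.

\subsection{Networks}

A \emph{network} on a set of \emph{wires} is a switching DAG whose inputs and outputs each have one incident arc and are both indexed by that set. A \emph{crossbar} on some wires is a single internal node through which they all pass. A \emph{rewiring} applies a fixed bijection to the wires and has no internal nodes. The \emph{cascade} $AB$ identifies the output arcs of $A$ with the corresponding input arcs of $B$. The \emph{mirror image} $\overline A$ is obtained by reversing all arcs. Clearly
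\begin{equation}\label{eq:cascade}
\gamma_c(AB)\le\gamma_c(A)\,\gamma_c(B)\qquad\text{and}\qquad\gamma_c(\overline A)=\gamma_c(A).
\end{equation}
A network on $r\ge2$ wires is a \emph{permutation network} if $\gamma_1=r!$. We use two classical facts.
\begin{itemize}
\item (Slepian--Duguid; see~\cite{Benes}.) Every permutation of a finite product $X_1\times X_2$ is a composition of three permutations, of which the first and the third change only the first coordinate, and the second changes only the second coordinate.
\item (Bene\v s--Waksman; see~\cite{BD} for arbitrary $r$.) For every $r\ge2$ there is a permutation network on $r$ wires with internal nodes of degree two and depth $O(\log r)$.
\end{itemize}

\begin{lemma}\label{lem:konig}
A permutation network on $r$ wires has $\gamma_c=(cr)!$ for every $c$. Consequently, replacing a node of degree $r$ by such a network does not change any $\gamma_c$.
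\end{lemma}

\begin{proof}
A permutation of the $cr$ copies defines a $c$-regular bipartite multigraph between input and output wires. By K\H onig's theorem this is a union of $c$ perfect matchings. Routing each matching separately gives a $c$-routing. Every path has at least two arcs, so its first and last copies can both be prescribed when the routing is lifted.
\end{proof}

We may therefore use nodes of any degree in the construction and reduce the degrees at the end. Throughout Sections~\ref{sec:scrambler}--\ref{sec:separation} we fix $c\ge1$ and $g\ge2$, and put $q=c+1$. Constants hidden in $O(\cdot)$ are absolute.

\section{The Scrambler}\label{sec:scrambler}

A path in a network is \emph{returning} if it starts and ends on wires with the same index. This section proves the following.

\begin{lemma}\label{lem:scrambler}
There is a network on $R\le g^{O(c)}$ wires, with depth $g^{O(c)}$ and internal nodes of degree $q$, such that
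\begin{enumerate}
\item[(i)] some $q$-routing consists only of returning paths;
\item[(ii)] every $c$-routing has fewer than $cR/g$ returning paths.
\end{enumerate}
\end{lemma}

We call this network the \emph{scrambler}. Let $Z$ be a set of size $qg2^{q+2}$, and let
\[
D=q|Z|,\qquad \ell=8gq^3D(32g)^q,\qquad P=\ell D^2 .
\]
A \emph{label} is an element of $[q]\times Z$. Number the labels from $1$ to $D$, and let $\phi(a)=(j,j^2)$ if $a$ is the $j$-th label. A \emph{site} is an element $w=(w_1,w_2)$ of $W=\Z_P^2\times\Z_P^2$. The wires are the pairs of a site and a label, so $R=|W|D=\ell^4D^9\le g^{O(c)}$.

The scrambler has stages $t=0,1,\dots,\ell$. Put $\kappa_0=-\ell$ and $\kappa_t=1$ for $t\ge1$. Stage $t$ has four steps.
\begin{enumerate}
\item Rewire $(w_1,w_2,a)$ to $(w_1+\kappa_t\phi(a),w_2,a)$.
\item For every site $w$ and every $\zeta\in Z$, place a crossbar on the $q$ wires at $w$ with labels in $[q]\times\{\zeta\}$.
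\item Rewire $(w_1,w_2,b)$ to $(w_1,w_2+\kappa_t\phi(b),b)$.
\item Place a \emph{junction} on the $D$ wires of every site.
\end{enumerate}
A junction is built at random, independently of all other junctions. Order $Z$ uniformly at random as $\zeta_1,\zeta_2,\dots$, and cut the list into \emph{groups} of $q$ consecutive elements. For each $\zeta$ choose independent uniform permutations $\sigma_\zeta,\tau_\zeta$ of $[q]$. Each group has $q$ left nodes and $q$ right nodes, with one \emph{middle arc} from each left node to each right node. The incoming wire labeled $(\beta,\zeta)$ enters left node $\sigma_\zeta(\beta)$ of the group of $\zeta$. The outgoing wire labeled $(\alpha,\zeta)$ leaves right node $\tau_\zeta(\alpha)$ of that group. All nodes have degree $q$, and there is exactly one path through the junction from $(\beta,\zeta)$ to $(\alpha,\zeta)$.

\begin{definition}
Let $w\in W$, $\alpha,\beta\in[q]$, and $\zeta\in Z$, and put $a=(\alpha,\zeta)$ and $b=(\beta,\zeta)$. The \emph{line} $(w,\alpha,\beta,\zeta)$ is the path that starts on wire $(w,a)$, leaves every crossbar of Step~2 with label $b$, and leaves every junction with label $a$.
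\end{definition}

There are $qR$ lines. In stage $t$, the line $(w,\alpha,\beta,\zeta)$ crosses the junction at site $w+(t-\ell)(\phi(a),\phi(b))$. Thus each junction is crossed by exactly one line for each triple $(\alpha,\beta,\zeta)$, and the index of that line does not depend on the random choices.

\begin{lemma}\label{lem:lines}
The lines form a $q$-routing, and they are exactly the returning paths.
\end{lemma}

\begin{proof}
At any step, the site of a line is a translate of $w$ by a vector that depends only on $(\alpha,\beta,\zeta)$. So an arc that leaves an input or a junction with label $(\alpha,\zeta)$ carries one line for each $\beta$, and an arc that leaves a crossbar with label $(\beta,\zeta)$ carries one line for each $\alpha$. A middle arc carries one line for each $\zeta$ in its group. Hence every arc carries $q$ lines. Lines are returning because $\sum_t\kappa_t=0$.

Conversely, take a returning path, and let $a_t$ and $b_t$ be its labels in Steps~1 and~3 of stage $t$. Since $w_1$ returns to its initial value,
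\[
\phi(a_1)+\dots+\phi(a_\ell)\equiv\ell\,\phi(a_0)\pmod P .
\]
The coordinates of both sides lie in $[P]$, so the two sides are equal. If $j_t$ is the number of $a_t$, we get $\sum_{t\ge1}(j_t-j_0)^2=\ell j_0^2-2\ell j_0^2+\ell j_0^2=0$. So all the $a_t$ are equal, and in the same way all the $b_t$ are equal. Step~2 does not change $\zeta$, so $a_0$ and $b_0$ have the same second component. The final label is $a_0$ because the path is returning. The path is therefore a line.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scrambler}]
The depth is $O(\ell)$, and (i) follows from Lemma~\ref{lem:lines}. For (ii), call a function $f$ from the indices of lines to $\{0,\dots,c\}$ \emph{heavy} if its values add up to at least $cR/g$. Call an arc \emph{overloaded} by $f$ if the values on the lines through it add up to at least $q$. The multiplicities of the lines in a $c$-routing overload no arc. By Lemma~\ref{lem:lines}, it suffices to choose the junctions so that every heavy function overloads some middle arc.

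Fix a heavy $f$. Its mean is at least $c/(qg)\ge1/(2g)$. Call a junction \emph{dense} if the mean of $f$ on its lines is at least $1/(4g)$. The junctions of one stage divide the lines into equal parts, and $f<q$. So at least $|W|/(4gq)$ junctions in each stage are dense.

In a dense junction there is a $j\in[c]$ such that a fraction at least $\mu=2^{-j}/(4g)$ of the lines have $f\ge j$, since otherwise the mean would be below $1/(4g)$. Consider the middle arc from left node~$1$ to right node~$1$ of the first group. It carries the lines with triples
\[
\bigl(\tau_{\zeta_i}^{-1}(1),\ \sigma_{\zeta_i}^{-1}(1),\ \zeta_i\bigr),\qquad i=1,\dots,q .
\]
Given the earlier triples, the $i$-th is uniform among the triples whose $\zeta$ has not been used. It therefore has $f\ge j$ with conditional probability at least $\mu-q/|Z|\ge\mu/2$. The arc is overloaded if this happens for the first $s=\lceil q/j\rceil$ triples. As $s\le q$ and $js\le2q$, the probability of an overload is at least
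\[
(\mu/2)^s=2^{-js}(8g)^{-s}\ge(32g)^{-q}.
\]
The junctions are independent. So the probability that $f$ overloads no middle arc is at most
\[
\exp\Bigl(-\frac{\ell|W|}{4gq}\,(32g)^{-q}\Bigr)=\exp(-2q^2R).
\]
There are at most $q^{qR}\le\exp(q^2R)$ functions $f$, and a union bound completes the proof.
\end{proof}

\section{The Shuttle}\label{sec:shuttle}

We now give each wire a position and a velocity in a space of high dimension. An envelope keeps its velocity if it follows a returning path through a scrambler. Otherwise it gets one of at most $R$ random velocities. When the dimension is much larger than $\log R$, this choice is too narrow to steer with.

Let $m=6g^2$, let $k\ge m\log R$ be an integer, and let $M$ be a positive integer. The wires of the \emph{shuttle} are the triples
\[
(u,v,i)\in X=\Z_M^k\times\{-1,1\}^k\times[R]
\]
of a \emph{position}, a \emph{velocity}, and a \emph{lane}. For $t\in[m]$ and $i\in[R]$ choose a vector $s_{t,i}\in\{-1,1\}^k$, and let $\odot$ denote the coordinatewise product. The shuttle has $m$ steps. Step $t$ first places, for every $u\in\Z_M^k$ and $v'\in\{-1,1\}^k$, a scrambler on the $R$ wires
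\[
(u,\ v'\odot s_{t,i},\ i),\qquad i\in[R],
\]
where the wire in lane $i$ is the $i$-th wire of the scrambler. It then rewires $(u,v,i)$ to $(u+v,v,i)$.

If $v_t$ is the velocity of a path after the scramblers of step $t$, the \emph{displacement} of the path is the integer vector $v_1+\dots+v_m$.

\begin{lemma}\label{lem:shuttle}
The vectors $s_{t,i}$ can be chosen so that
\begin{enumerate}
\item[(i)] some $q$-routing takes all paths from each wire $(u,v,i)$ to the wire $(u+mv,v,i)$;
\item[(ii)] in every $c$-routing, the average $\ell_1$ norm of the displacements is at most $2mk/g$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use the routing of Lemma~\ref{lem:scrambler}(i) in every scrambler.

For (ii), choose the $s_{t,i}$ independently and uniformly. The velocities of a path are determined by its initial velocity $v_0$ and its sequence of lanes $i_0,\dots,i_m$, through
\[
v_t=v_{t-1}\odot s_{t,i_{t-1}}\odot s_{t,i_t}.
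\]
Call step $t$ a \emph{turn} if $i_t\ne i_{t-1}$. Fix $v_0$, a sequence of lanes, and a vector $\eta\in\{-1,1\}^k$. The velocities $v_t$ at the turns are independent and uniform. So $\sum_{t\text{ turn}}\langle\eta,v_t\rangle$ is a sum of at most $mk$ independent uniform signs. By Hoeffding's inequality, it exceeds $mk/g$ with probability at most
\[
\exp\bigl(-mk/(2g^2)\bigr)=\eu^{-3k}.
\]
The number of choices of $v_0$, the lanes, and $\eta$ is $4^kR^{m+1}\le16^k<\eu^{3k}$. Hence we can fix the vectors so that \emph{every} path satisfies
\[
\Bigl\|\sum_{t\text{ turn}}v_t\Bigr\|_1\le\frac{mk}{g}.
\]

A $c$-routing of the shuttle induces a $c$-routing of each scrambler, and a step that is not a turn is a returning path in its scrambler. By Lemma~\ref{lem:scrambler}(ii), a path has on average at most $m/g$ such steps. Each adds at most $k$ to the norm of the displacement.
\end{proof}

\section{The Separation}\label{sec:separation}

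We attach to every wire an array of bits, with one row for each coordinate of the position. The position selects one cell in each row, and only the selected cells can be changed. An envelope that keeps its velocity passes over the whole array. An envelope that moves slowly reaches only a small part of it.

\subsection{The Construction}

Let $L=g\lceil\log g\rceil$, $M=mL$, and $B=2^{L+1}M$. Note that $\log(2M)=O(\log g)$ and $\log B=O(L)$. Given $N$, let $k$ be the largest integer with $B^kR\le N$. Since
\[
m\log R\cdot\log B=O(cg^3\log^2g),
\]
the hypothesis of Theorem~\ref{thm:sep} gives $k\ge m\log R$ when $C$ is large enough. In particular, $k$ is at least each of $L$, $\log R$, and $\log c$. Let
\[
r=\lfloor N/(B^kR)\rfloor<B,\qquad N'=rB^kR,
\]
so that $N/2<N'\le N$.

The set of \emph{cells} is $[k]\times\Z_L$, and $Y$ is the set of assignments of a bit to each cell. The set of \emph{control states} is $K=X\times[r]$, where the second factor only serves to adjust the size. We have $|Y\times K|=N'$, and
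\begin{equation}\label{eq:sizes}
kL\le\log N,\qquad \log(c|K|)=O(k\log g)=O(kL/g).
\end{equation}
The \emph{active cells} of a control state with position $u$ are
\[
A(u)=\bigl\{(j,\lfloor u_j/m\rfloor):j\in[k]\bigr\},
\]
which is well defined because $M=mL$.

The network $F$ on the wires $Y\times K$ has $L$ \emph{rounds}, each of two steps.
\begin{enumerate}
\item For every control state $z$, and every assignment to the cells not active in $z$, place a crossbar on the $2^k$ wires $(y,z)$ in which $y$ extends that assignment.
\item For every $y\in Y$ and every element of $[r]$, place a shuttle on the corresponding copy of $X$.
\end{enumerate}
Let $T$ be the network with one crossbar on $\{y\}\times K$ for each $y\in Y$, and put
\[
G'=T\,F\,\overline F\,T .
\]

To obtain exactly $N$ wires, divide $[N]$ into five parts of size at most $\lceil N/5\rceil$. The union of two parts has at most $N/2$ elements, as $N\ge20$. For each of the ten pairs of parts in turn, place a copy of $G'$ on some $N'$ wires that include both parts, and let the other wires pass by. Then repeat this sequence once more. The resulting cascade of twenty copies of $G'$ is the network $G$.

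\subsection{Capacity $c+1$}

Let $G^*$ be obtained from $G$ by replacing every shuttle with the rewiring $(u,v,i)\mapsto(u+mv,v,i)$, and every mirror image of a shuttle with the inverse rewiring.

\begin{lemma}\label{lem:high}
$G^*$ is a permutation network, and $\gamma_q(G)=(qN)!$.
\end{lemma}

\begin{proof}
After the replacement, $F\overline F$ splits into $|K|$ disjoint networks on $Y$, one for each initial control state, and each of them ends in the control state in which it starts. If that state has position $u$ and velocity $v$, the crossbars act in turn on the sets of cells
\[
A(u),\ A(u+mv),\ \dots,\ A(u+(L-1)mv),
\]
and then on the same sets in reverse order. These $L$ sets partition the cells, because every $v_j$ is $1$ or $-1$. By the Slepian--Duguid theorem and induction on the number of sets, each of the $|K|$ networks realizes all permutations of $Y$. One more application of that theorem shows that $G'$, after the replacement, realizes all permutations of $Y\times K$.

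Every permutation of $[N]$ is a product of two involutions. The transpositions of an involution commute, and each lies within the union of two parts. So an involution is a product of ten permutations, one for each pair of parts, and $G^*$ is a permutation network.

By Lemma~\ref{lem:konig}, $\gamma_q(G^*)=(qN)!$. By Lemma~\ref{lem:shuttle}(i), at capacity $q$ every shuttle can perform the rewiring that replaced it, and so can every mirror image. Hence $\gamma_q(G)=(qN)!$.
\end{proof}

\subsection{Capacity $c$}

\begin{lemma}\label{lem:low}
$\log\gamma_c(F)\le cN'\bigl(6kL/g+5k+\log(c|K|)+1\bigr)$.
\end{lemma}

\begin{proof}
Take a permutation realized by $F^{(c)}$ and a partition that realizes it. We encode the destinations of the $cN'$ envelopes, in the order of their starting arcs.

For an envelope and a row $j$, let $V_j$ be the sum, over the $L$ rounds, of the absolute value of the $j$-th coordinate of its displacement. Let $n_j=\lceil V_j/m\rceil$. In every round, the active cell of the envelope in row $j$ is within cyclic distance $n_j$ of the cell that was active at the start. The other bits of that row never change.

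For each $j$, write $n_j$ in unary, using $n_j+1$ bits. Follow it with the final values of the cells at offsets $-n_j,\dots,n_j$ from the initially active cell. Then write the final control state and the copy of the output arc, using $\lceil\log(c|K|)\rceil$ bits. This string is self-delimiting. Together with the starting arc, it determines the destination. Its length is at most
\[
\frac3m\sum_{j=1}^kV_j+5k+\log(c|K|)+1 .
\]
In each round the shuttles partition the wires, and the partition induces a $c$-routing on each of them. By Lemma~\ref{lem:shuttle}(ii), the average of $\sum_jV_j$ over all envelopes is at most $2Lmk/g$. The concatenated strings thus form a prefix-free code for the realized permutations, and no codeword is longer than the stated bound.
\end{proof}

We can now put the pieces together.

\separation*

\begin{proof}
Lemma~\ref{lem:high} gives the value of $\gamma_{c+1}(G)$. We have $\gamma_c(T)\le(c|K|)^{cN'}$. By~\eqref{eq:cascade}, \eqref{eq:sizes}, and Lemma~\ref{lem:low},
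\[
\log\gamma_c(G)\le40\bigl(\log\gamma_c(T)+\log\gamma_c(F)\bigr)=O(cN\,kL/g)=O\Bigl(\frac{cN\log N}{g}\Bigr).
\]
Replace every node of degree greater than two with a Bene\v s--Waksman network. By Lemma~\ref{lem:konig}, no potential changes. After this replacement, $T$ has depth $O(\log|K|)$, and a round of $F$ has depth $O(k+m\ell\log q)$. The total depth is
\[
O(\log|K|+kL+Lm\ell\log q)=O(\log N)+g^{O(c)}.\qedhere
\]
\end{proof}

\section{The Flow Entropy Technique}\label{sec:flow}

We compare all capacities with a single fractional quantity. Shannon entropy is denoted by $\Ent$ and mutual information by $I$.

\begin{definition}
A \emph{flow} in a switching DAG assigns to each input arc $x$ a random input--output path $\mathbf P_x$ that starts with $x$, in such a way that $\sum_x\Pr[e\in\mathbf P_x]=1$ for every arc $e$. Let $\mathbf D_x$ be the last arc of $\mathbf P_x$. The \emph{flow entropy} $\lambda$ is the maximum of $\frac1N\sum_x\Ent(\mathbf D_x)$ over all flows.
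\end{definition}

\begin{lemma}\label{lem:upper}
$h_c\le\lambda+\log c$ for every $c\ge1$.
\end{lemma}

\begin{proof}
Choose a permutation realized by $G^{(c)}$ uniformly at random, along with a partition that realizes it. Let $\mathbf P_x$ be the projection of the path that starts on a uniformly random copy of $x$. This is a flow. The entropy of the permutation is at most the sum of the entropies of the $cN$ destinations. Each destination consists of an output arc of $G$ and one of $c$ copies. By concavity of entropy, $\log\gamma_c\le c\sum_x(\Ent(\mathbf D_x)+\log c)$.
\end{proof}

\subsection{Arbitrary Capacity}

\begin{lemma}\label{lem:round}
If the depth is $d$, then $\lambda\le2+15\,d^{1/c}h_c$ for every $c\ge1$.
\end{lemma}

\begin{proof}
Fix an optimal flow and let $\theta=\eu^{-1}(4d)^{-1/c}$. Independently, each of the $cN$ envelopes becomes \emph{active} with probability $\theta$. An active envelope that starts on a copy of $x$ draws a path distributed as $\mathbf P_x$. It \emph{fails} if some arc of its path is used by at least $c$ other active envelopes.

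The number of other active envelopes on a given arc is a sum of independent indicators with total mean at most $c\theta$. It reaches $c$ with probability at most
\[
(c\theta)^c/c!\le(\eu\theta)^c=1/(4d).
\]
So, whatever path it draws, an active envelope fails with probability at most $1/4$. The active envelopes that do not fail use each arc at most $c$ times. Lift their paths to $G^{(c)}$, each starting on its own copy, and extend them to a partition. This defines a random realized permutation $\pi$.

Let $\omega_i$ be the last arc of the path drawn by envelope $i$, or a special symbol if $i$ is not active. The $\omega_i$ are independent, so
\[
\log\gamma_c\ge\Ent(\pi)\ge\sum_iI(\omega_i;\pi)\ge\theta\sum_iI(\omega_i;\pi\mid i\text{ is active}).
\]
Condition on $i$ being active, so that $\omega_i$ is distributed as the corresponding $\mathbf D_x$. Unless $i$ fails, $\pi$ determines $\omega_i$. By Gibbs' inequality,
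\begin{align*}
\Ent(\omega_i\mid\pi)&\le1+\Pr[i\text{ fails}]\,\Ent(\omega_i\mid i\text{ fails})\\
&\le1+\sum_e\Pr[\omega_i=e,\ i\text{ fails}]\log\frac1{\Pr[\omega_i=e]}
\ \le\ 1+\frac14\Ent(\mathbf D_x).
\end{align*}
Summing over the envelopes gives $h_c\ge\theta(\frac34\lambda-1)$. The claim follows because $\frac43\eu\,4^{1/c}<15$.
\end{proof}

\rounding*

\begin{proof}
Apply Lemma~\ref{lem:upper} at capacity $c'$ and Lemma~\ref{lem:round} at capacity $c$.
\end{proof}

\subsection{Unit Capacity}

The next argument is in the spirit of the classical bounds that relate random walks to volume growth~\cite{CS}. If random switch settings produce little entropy, then the DAG can be cut into small regions between which few arcs run.

\begin{lemma}\label{lem:unit}
If the depth is $d$ and all internal nodes have degree at most two, then $\lambda=O\bigl((d(1+h_1))^{3/4}\bigr)$.
\end{lemma}

\begin{proof}
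Write $h=h_1$. By subdividing arcs, we may assume that every input--output path has exactly $d$ arcs. The arcs then form $d$ layers of $N$ arcs each. There are at most $dN/2$ nodes of degree two, which we call switches.

\emph{Random settings.} Set each switch by an independent fair coin, and let $\mu_e$ be the distribution of the starting arc of the envelope that passes through $e$. If a switch $s$ has incoming arcs $e$ and $e'$, both outgoing arcs have distribution $\bar\mu=(\mu_e+\mu_{e'})/2$. Put
\[
J_s=\Ent(\bar\mu)-\tfrac12\bigl(\Ent(\mu_e)+\Ent(\mu_{e'})\bigr).
\]
Move the envelopes through the nodes in topological order. Let $\Pi$ and $\Pi'$ be their placements just before and just after $s$, and let $\beta$ be the coin of $s$. Then $\Ent(\Pi'\mid\beta)=\Ent(\Pi)$. Also $I(\beta;\Pi')\ge J_s$, since $J_s$ is the mutual information between $\beta$ and the envelope on one outgoing arc. Thus $\Ent(\Pi')\ge\Ent(\Pi)+J_s$. A switch raises the sum of the entropies of the individual arcs by exactly $2J_s$. We conclude that
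\begin{equation}\label{eq:js}
\sum_sJ_s\le hN,\qquad\text{and}\qquad\sum_{e\in E'}\Ent(\mu_e)\le2hN\quad\text{for every layer }E'.
\end{equation}

\emph{Colors.} Draw independent exponential variables $\xi_x$ of rate one, one for each input arc. Color each arc $e$ with the $x$ that minimizes $\xi_x/\mu_e(x)$. This color $\chi(e)$ has distribution $\mu_e$. Suppose that $\mu_e$ and $\mu_f$ are at total variation distance $\delta$. Both arcs get color $x$ if
\[
\frac{\xi_x}{\min\{\mu_e(x),\mu_f(x)\}}<\frac{\xi_y}{\max\{\mu_e(y),\mu_f(y)\}}\qquad\text{for all }y\ne x,
\]
an event of probability at least $\min\{\mu_e(x),\mu_f(x)\}/(1+\delta)$. Summing over $x$ gives $\Pr[\chi(e)\ne\chi(f)]\le2\delta$. If $e$ enters and $f$ leaves a switch $s$, then $\delta\le\sqrt{J_s}$ by Pinsker's inequality.

Fix any flow, independent of the colors. By~\eqref{eq:js} and the Cauchy--Schwarz inequality, the expected number of color changes on its $N$ paths is at most
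\[
4\sum_s\sqrt{J_s}\le3N\sqrt{dh}.
\]
Let $b$ be a positive integer. Call $e$ \emph{good} if $\mu_e(\chi(e))\ge2^{-b}$, and \emph{bad} otherwise. By Markov's inequality, $e$ is bad with probability at most $\Ent(\mu_e)/b$. By~\eqref{eq:js}, the expected number of bad arcs is at most $2dhN/b$. For each $x$, the values $\mu_e(x)$ add up to one over a layer. So a layer has at most $2^b$ good arcs of any one color.

\emph{Encoding.} Given the colors and the first arc of a path, we describe its last arc by following the path until layer $d$. From a bad arc, spend one bit to name the next arc. From a good arc, jump to the last good arc in the same maximal monochromatic segment of the path, possibly the current arc. This takes $\lceil\log d\rceil$ bits for the layer and $b$ bits for the arc. Then spend one bit to name the next arc. There is at most one jump per segment. The code is prefix-free, so its expected length is at least $\Ent(\mathbf D_x)$. Averaging over $x$ gives
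\[
\lambda\le\frac{2dh}{b}+\bigl(b+\lceil\log d\rceil+1\bigr)\bigl(1+3\sqrt{dh}\bigr).
\]
Take $b=\lceil(d(1+h))^{1/4}\rceil$.
\end{proof}

\unitcap*

\begin{proof}
Combine Lemmas~\ref{lem:upper} and~\ref{lem:unit}.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{The Capacity Threshold}

\begin{corollary}\label{cor:threshold}
Every switching DAG of depth at most $d$ has $\rho_c\le15\,d^{1/c}$. There is a constant $\varepsilon>0$ such that, whenever $1\le c\le\varepsilon\log d$, some switching DAG of depth at most $d$ has $\rho_c\ge\varepsilon\,d^{\varepsilon/c}$.

Moreover, DAGs with at most $N^a$ nodes have $\rho_c\le15\cdot2^a$ for all $c\ge\log N$. For every $c=o(\log N)$ there are DAGs with $O(N^2)$ nodes and $\rho_c\to\infty$.
\end{corollary}

\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:round}. The DAG of Theorem~\ref{thm:sep} has $h_{c+1}-\log(c+1)\ge\log(N/\eu)$ and $1+h_c\le(C+1)(\log N)/g$, so $\rho_c=\Omega(g)$.

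For the first lower bound, take the least admissible $N$. The depth is then at most $g^{C'c}$ for a constant $C'$, and we choose $g=\lfloor d^{1/(C'c)}\rfloor$. For the second, take the largest admissible $g$, which tends to infinity. The depth is $O(N)$, since $g^{Cc}\le N$. All nodes lie on the $N$ paths of a partition, so there are $O(N^2)$ of them.
\end{proof}

\subsection{BSP Lower Bounds}

\begin{corollary}
There are a constant $\varepsilon>0$ and, for all large $N$, a switching DAG with $N$ inputs, degree two, and $O(N\log N)$ nodes, with the following properties. If it is evaluated without recomputation by $p\le N/\eu$ processors, each evaluating at most $U\le\sqrt N$ outputs, then
\[
H=\Omega\Bigl(\frac{N\log N}{p\log(N/p)}\Bigr).
\]
Bound~\eqref{eq:bss}, applied to the DAG itself, is smaller by a factor $\Omega(\log^\varepsilon N)$, and it is not positive once $\log U\ge(\log N)^{1-\varepsilon}$.
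\end{corollary}

\begin{proof}
Take choice~(b) of Section~\ref{sec:results} with $c=1$, and let $\varepsilon=1/(2C)$. The lower bound is~\eqref{eq:cap} at capacity two. The numerator of~\eqref{eq:bss} is at most $N(h_1-\log(U/\eu))$, and $h_1=O((\log N)^{1-2\varepsilon})$.
\end{proof}

\subsection{The DAG of a Routing Network}

In~\cite[Section~6.2]{BSS}, a network of two-input switches is modeled by its line digraph. This DAG has one node for each arc of the network, and it joins each arc entering a switch to both arcs leaving it. It is shown there that the DAG of a permutation network has a large potential. The converse fails badly.

\begin{corollary}
For all large $N$ there is a network of two-input switches on $N$ wires that realizes only $2^{O(N(\log N\log\log N)^{2/3})}$ permutations, although its line digraph joins the inputs to the outputs by arc-disjoint paths in all $N!$ ways.
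\end{corollary}

\begin{proof}
Take the network of choice~(a). Given a permutation, route it in $G^*$, using arc-disjoint paths inside the Bene\v s--Waksman networks. In each scrambler, and in each mirror image of one, let every envelope follow a line. Since $q=2$, the nodes of the scramblers were not replaced. At each of them, a given incoming arc and a given outgoing arc lie on exactly one common line. So no two envelopes enter and leave a switch by the same pair of arcs, which means that their paths are arc-disjoint in the line digraph.
\end{proof}

\subsection{Cyclic Shifts and Merging Networks}

The authors of~\cite{BSS} conjectured that $\log\gamma_1=\Omega(n\log n)$ for $n$-input DAGs that realize all cyclic shifts, and for the DAGs of merging networks. The flow entropy gives this bound per unit of capacity once the capacity is logarithmic in the depth. At capacity one it gives a weaker bound for logarithmic depth.

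\begin{corollary}
Let $G$ be a switching DAG with $n$ inputs, depth $d$, and out-degrees at most two. Suppose that $G$ realizes all cyclic shifts by arc-disjoint paths, or that it is the DAG of a network that merges two lists of length $n/2$. Then $\log\gamma_c=\Omega(cn\log n)$ for every $c\ge\log d$. If $d=O(\log n)$, then also $\log\gamma_1=\Omega(n\log^{1/3}n)$.
\end{corollary}

\begin{proof}
In the first case, choose a uniformly random shift. In the second, place the whole first list in a uniformly random gap of the second list. Extend the $n$ resulting paths to a partition, which defines a flow. For at least $n/2$ input nodes, the designated path from that node ends at an output with entropy at least $\log(n/2)$. This output is determined by one bit and by the variables $\mathbf D_x$ of the at most two arcs that leave the node. So $N\lambda\ge(n/2)(\log n-2)$. Since $n\le N\le2n$, we get $\lambda=\Omega(\log n)$. Now apply Lemmas~\ref{lem:round} and~\ref{lem:unit}.
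\end{proof}

\section{Conclusions}\label{sec:conclusions}

The switching potential depends strongly on the convention that an arc carries one envelope. A second envelope can raise the number of bits per envelope from $(\log N)^{2/3+o(1)}$ to the maximum possible. For DAGs of polynomial size, jumps by an unbounded factor persist until the capacity is of order $\log N$, and they stop there.

Some quantitative questions remain. We have determined the worst-case gain $d^{\Theta(1/c)}$ only up to the constant in the exponent. We have also not determined the least $h_1$ of a DAG with $\gamma_2=(2N)!$. Our construction gives $(\log N)^{2/3+o(1)}$, while the lower bound from Theorem~\ref{thm:unit} is superconstant only for depth $o(\log^{4/3}N)$. It would be interesting to know whether $h_1\ge(\log N)^{\Omega(1)}$ holds for such DAGs at every depth.

\end{document}
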